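# Off-Policy Evaluation with Out-of-Sample Guarantees When the Past Policy Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

A limit curve bounds the out-of-sample loss of a target policy using data collected under a past policy. Its guarantee treats the past decisions as independent, although decision makers learn from earlier outcomes. We ask whether the guarantee survives such learning.

If the past policy stays within a given odds bound of one fixed nominal model, it does: the robust weighted conformal limit remains valid at every sample size under arbitrary, unrecorded learning. If the nominal model instead tracks the learning, the limit can be invalid even when every propensity is recorded exactly. For $n$ samples and weights bounded by $B$, its worst-case coverage deficit is of order $(B/n)^{3/4}$, and an explicit correction of this size restores validity, also under confounding. For recorded propensities and continuous losses, we also construct a limit curve with exactly nominal coverage under every learning rule and the first-order accuracy of inverse propensity weighting.

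## 1 Introduction

We want to certify the losses of a decision policy $\pi$ before it is deployed. The available data record a context $X$, an action $A$ and a loss $L$ for each past decision. For example, a clinic may hold records of patients, treatments and outcomes, and wish to bound the loss of a future patient under a new treatment rule.

Ek et al. (2023) propose to report a *limit curve*, which gives such a bound at every coverage level. They allow the odds of the past actions to differ from those of a nominal model by a factor $\Gamma$, and intend this one number to absorb all errors in the model. Their data are nevertheless independent and identically distributed (i.i.d.). A physician who treats more cautiously after a bad outcome violates this assumption. The learning rule is rarely known, and an odds factor of $\Gamma$ per decision can change the joint distribution by a factor exponential in $n$.

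Does $\Gamma$ also absorb learning? The answer depends on whether the nominal model is held fixed. We show that

- with a fixed nominal model, arbitrary learning within the odds bound costs no coverage,
- with a nominal model updated from the data, the worst-case cost is of order $n^{-3/4}$, with matching bounds in the sample size, weight bound and level,
- and with exactly recorded propensities, a different limit curve removes this cost at no first-order loss of accuracy.

None of the limits requires knowledge of the learning rule, or that the rule converges.

## 2 Problem formulation

The target policy is a distribution $p_\pi(A|X)$ on a finite action set. Each context consists of observed covariates $X$ and unobserved covariates $U$. Let $\mathcal H_{i}$ denote everything that has occurred up to and including round $i$, whether recorded or not. Given $\mathcal H_{i-1}$, round $i$ is drawn from
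$$
p(X,U)\;p_i(A|X,U)\;p(L|A,X,U).
$$
The first and last factors are unknown and fixed. The *past policy* $p_i$ may be any function of $\mathcal H_{i-1}$.

We observe $\mathcal D=(Z_i)_{i=1}^n$, where $Z_i=(X_i,A_i,L_i)$. A new instance $Z_{n+1}$ is drawn independently with $p_\pi$ in place of $p_i$. Let $Q$ be its distribution and $F$ the cumulative distribution function (cdf) of its loss. For $\alpha\in(0,1)$, we seek a limit that is *valid*:
$$
\boxed{\;\mathbb P\{L_{n+1}\le \ell_\alpha(\mathcal D)\}\ge 1-\alpha.\;}\tag{1}
$$
The left side equals $\mathbb E[F(\ell_\alpha(\mathcal D))]$. The spread of $F(\ell_\alpha(\mathcal D))$ around $1-\alpha$ measures the accuracy of the limit.

For round $i$ we have a nominal model $\widehat p_i(A|X)$, positive wherever $p_\pi$ is. Following Tan (2006), we assume that the true and nominal odds of each action differ by at most a factor $\Gamma\ge1$. We use only the resulting bounds
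$$
\underline W_i\le W_i:=\frac{p_\pi(A_i|X_i)}{p_i(A_i|X_i,U_i)}\le \overline W_i ,
$$
where $\underline W_i=\underline w_i(X_i,A_i)$, $\overline W_i=\overline w_i(X_i,A_i)$ and
$$
\underline w_i=p_\pi\big[1+\Gamma^{-1}(\widehat p_i^{\,-1}-1)\big],\qquad
\overline w_i=p_\pi\big[1+\Gamma(\widehat p_i^{\,-1}-1)\big].
$$
All weights are zero where $p_\pi=0$. The odds bound also makes $p_i$ positive wherever $p_\pi$ is, so for every $f\ge0$,
$$
\mathbb E[W_if(Z_i)\mid\mathcal H_{i-1}]=\mathbb E_Q[f(Z)].\tag{2}
$$

We distinguish two cases. A **fixed model** is a single nonrandom $\widehat p_i\equiv\widehat p$, so any learning is part of the model error. An **updated model** $\widehat p_i$ may depend on $\mathcal H_{i-1}$, as when an algorithm logs its propensities. An updated model with $\Gamma=1$ means that the weights $W_i$ are recorded exactly.

## 3 Background

We relate the problem to three lines of work.

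**Limits from independent data:** Weighted conformal prediction (Tibshirani et al., 2019) was extended to partially known weights by Jin et al. (2023) and Yin et al. (2024). In our notation, their construction is
$$
\widehat F(\ell;w)=\frac{\sum_{i}\underline W_i\mathbf 1(L_i\le\ell)}{\sum_{i}\underline W_i\mathbf 1(L_i\le\ell)+\sum_{i}\overline W_i\mathbf 1(L_i>\ell)+w},\qquad
\widehat\ell_\alpha(w)=\inf\{\ell:\widehat F(\ell;w)\ge1-\alpha\},\tag{3}
$$
where the sums run over $i\le n$, $0/0=0$ and $\inf\emptyset=\infty$. The limit is nondecreasing in $w$. For i.i.d. data, it is valid when $w$ is the upper weight $\overline W_{n+1}$ of the new instance (Jin et al., 2023, Theorem 2.2 of the arXiv version). Ek et al. (2023) replace that unobserved weight by a held-out estimate.

**Adaptively collected data:** Fannjiang et al. (2022) treat one round of feedback. Nair and Janson (2023) and Prinster et al. (2024) allow many rounds, but must evaluate the learning rule on histories that did not occur. The bounds of Barber et al. (2023) need no such knowledge, but lose coverage according to the distance from exchangeability. Qiao et al. (2026) use logged propensities to update prediction thresholds online.

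With logged propensities alone, Hadad et al. (2021) give asymptotic intervals for means. Waudby-Smith et al. (2024) give finite-sample confidence bands for $F$, which yield (1) at a margin of order at least $n^{-1/2}$. Rejection sampling (Li et al., 2011; Park et al., 2022) produces an i.i.d. target sample, but keeps only a fraction $1/B$ of the data when the weights are bounded by $B$.

**Tools:** Our first proof combines least favourable distributions (Huber, 1965) with the symmetry argument of conformal risk control (Angelopoulos et al., 2024). Haghtalab et al. (2021) compare adaptive and independent sequences under density bounds in online learning. The exponent $3/4$ is that of the remainder in the representation of sample quantiles by Bahadur (1966) and Kiefer (1967). For i.i.d. uniform data this remainder has mean $O(1/n)$. We show that learning can turn it into a bias of its full order.

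## 4 Method

### 4.1 Fixed nominal model

Our first result removes the independence assumption from the guarantee for (3), without changing the limit or assuming bounded weights.

**Theorem 4.1.** *Suppose the nominal model is fixed, and let $\overline W_{n+1}=\overline w(X_{n+1},A_{n+1})$. For every $n$, every $\alpha$ and every sequence of past policies that satisfies the odds bound,*
$$
\mathbb P\{L_{n+1}\le\widehat\ell_\alpha(\overline W_{n+1})\}\ge1-\alpha .\tag{4}
$$
*Consequently, $\widehat\ell_\alpha(B)$ satisfies (1) for any constant $B\ge\sup\overline w$. Without such a constant, (1) holds for $\alpha>1/(n+1)$ with*
$$
\boxed{\;\ell_\alpha(\mathcal D)=\widehat\ell_{\alpha-1/(n+1)}\Big(\max_{i\le n}\max_a\overline w(X_i,a)\Big).\;}\tag{5}
$$

The proof is in Appendix A.1.

**Remark 1.** The proof of (4) uses only that $Z_{n+1}\sim Q$ and that the distribution $P_i$ of $Z_i$, given the past and $Z_{n+1}$, satisfies $\underline wP_i\le Q\le\overline wP_i$. It therefore applies to any fixed conformal score under likelihood-ratio bounds, even if the calibration data depend on the test point.

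**Remark 2.** The maximum over actions in (5) matters even for i.i.d. data. Let $X$ be uniform on $\{0,1\}$, $L=X$, $\Gamma=1$, and let $\pi$ treat everyone. Suppose the past policy treats with probability $1/2$ when $X=0$ and $n^{-2}$ when $X=1$. With probability tending to one, all observed weights are at most 2 and all treated losses are 0. Choosing $w$ among the observed weights then gives coverage tending to $1/2$. This affects Theorem 4.1 of Ek et al. (2023) as stated, and we do not use that theorem.

### 4.2 Updated nominal model

Now let the model be updated. Assume that $W_i\le B_i$ for known constants $B_i$, which may grow as exploration decays. Put
$$
B=\frac1n\sum_{i=1}^nB_i,\qquad N=\frac nB,\qquad
\Delta(\alpha)=\frac2N\sqrt{1+\sqrt{N\alpha(1-\alpha)}} .
$$
For large $N$, we have $\Delta(\alpha)\sim2\{\alpha(1-\alpha)\}^{1/4}(B/n)^{3/4}$. When $F$ is continuous, choose $q$ with $F(q)=1-\alpha$ and define the inverse propensity weighted error
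$$
\Psi_n=\frac1n\sum_{i=1}^nW_i\{\mathbf 1(L_i>q)-\alpha\}.
$$

**Theorem 4.2.** *For every $n$, $\alpha$ and $\Gamma$,*
$$
\mathbb P\{L_{n+1}\le\widehat\ell_\alpha(0)\}\ge1-\alpha-\Delta(\alpha).\tag{6}
$$
*Hence (1) holds for*
$$
\boxed{\;\ell_\alpha(\mathcal D)=\widehat\ell_{\alpha'}(0),\qquad \alpha'=\max\{a\in(0,1):a+\Delta(a)\le\alpha\},\;}\tag{7}
$$
*where the limit is $\infty$ if no such $a$ exists. If $\Gamma=1$ and $F$ is continuous, then also*
$$
\mathbb E\big|F(\widehat\ell_\alpha(0))-(1-\alpha)-\Psi_n\big|\le2\Delta(\alpha).\tag{8}
$$

For a fixed model, adding one maximal weight in (3) was enough. For an updated model, the added weight must grow like $n^{1/4}$.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$, $B\ge2$ and nonnegative numbers $w_n=o(n^{1/4})$. For every sufficiently large even $n$, there is a problem with $\Gamma=1$ and $W_i\le B$, in which the past policy is updated only once, such that*
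$$
\mathbb P\{L_{n+1}\le\widehat\ell_\alpha(w_n)\}\le1-\alpha-\tfrac1{36}\{\alpha(1-\alpha)\}^{1/4}(B/n)^{3/4}.
$$

Thus (6) is asymptotically sharp up to an absolute constant, and Theorem 4.1 does not extend to updated models. The proofs are in Appendices A.2 and A.3.

The mechanism is as follows. Near the quantile, the losses seen so far are irregularly spaced. The remaining propensities determine how widely the final quantile is spread over these spacings, and the learner can choose the less favourable spread.

### 4.3 An exact limit curve

The deficit in Theorem 4.3 can be removed altogether by leaving the form (3). Suppose that $\Gamma=1$ and $W_i\le B$.

We rejection-sample the last rounds to obtain a small i.i.d. *reserve*, and report one of its order statistics. The earlier rounds are used to correct the rank. The correction is computed from lower order statistics only, and is built from stopped martingales so that its effect on the coverage is exactly zero.

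---
**Algorithm 1** Exact limit curve of policy $\pi$

**Input:** Losses $L_i$, weights $W_i\le B$, split point $1\le m<n$ and tolerance $\epsilon>0$.

1. Draw $G_i\sim\mathrm{Bernoulli}(W_i/B)$, independently given the data, and $\xi\sim\mathcal U[0,1)$.
2. Sort the losses with $i>m$ and $G_i=1$ as $Y_1<\dots<Y_r$. Set $Y_0=-\infty$ and $Y_{r+1}=\infty$.
3. Set $\delta=2\epsilon+1/(r+3)+B/m$ and $d=\lceil2(r+1)\delta\rceil$.
4. For $1\le k\le r-3d$, let $e_{ik}=\mathbf 1(L_i\le Y_k)-k/(r+2)$. For $j=0,\dots,m$, form
$$
C_k(j)=\frac{\sum_{i\le j}G_ie_{ik}}{r+2+\sum_{i\le j}G_i},\qquad M_k(j)=\frac1m\sum_{i\le j}(W_i-BG_i)e_{ik}.
$$
Stop each sequence when its own absolute value first reaches $\epsilon$, or at $j=m$. Let $V_k$ be the sum of the two stopped values. Set $V_k=0$ for all other integers $k$.
5. For each $\alpha$, put $x=(r+1)(1-\alpha)$ and
$$
s(x)=\frac{r+1}{d}\int_{x-2d}^{x-d}V_{\lfloor y\rfloor}\,dy,\qquad J=\lfloor x-s(x)+\xi\rfloor,\qquad\ell^*_\alpha=Y_J .
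$$

**Output:** $\{(\alpha,\ell^*_\alpha)\}$

---

**Theorem 4.4.** *Let $F$ be continuous. For all inputs and every learning rule with $W_i\le B$, the curve $\ell^*_\alpha$ is nonincreasing in $\alpha$ and*
$$
\boxed{\;\mathbb P\{L_{n+1}\le\ell^*_\alpha\}=1-\alpha\quad\text{for all }\alpha\in(0,1).\;}\tag{9}
$$
*If $n-m=\lceil n^{4/5}\rceil$ and $\epsilon=n^{-2/5}\log n$, then*
$$
\big\|F(\ell^*_\alpha)-(1-\alpha)-\Psi_n\big\|_{L^2}\le K\,n^{-3/5}\log n,\tag{10}
$$
*where $K$ depends only on $\alpha$ and $B$. For arbitrary $F$, breaking ties at random gives (1).*

The proof is in Appendix A.4. By (8) and (10), the exact curve and the weighted quantile have the same error $\Psi_n$ to first order. Its variance is
$$
\mathbb E\Psi_n^2=\frac1{n^2}\sum_{i=1}^n\mathbb E\big[W_i^2\{\mathbf 1(L_i>q)-\alpha\}^2\big]\le\frac{B\alpha(1-\alpha)}n .
$$
The right side is the asymptotic variance obtained by rejection-sampling the entire data set. The left side depends on the weights actually used, and is $B$ times smaller if the learner happens to follow $\pi$.

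## 5 Numerical illustration

The table evaluates the correction in (6) at $\alpha=0.1$, alongside the bound on the standard deviation of $\Psi_n$. The entries are values of the formulas, not simulation results.

| $N=n/B$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|
| $\Delta(\alpha)$ | 0.0065 | 0.0011 | 0.00020 |
| $\sqrt{\alpha(1-\alpha)/N}$ | 0.0095 | 0.0030 | 0.00095 |

At $N=10^4$, reading the weighted quantile at 90.12% instead of 90% protects against every learning rule that respects the weight bound.

The accuracy of Algorithm 1, in contrast, is a large-sample property, and we have not tuned its constants. At moderate $n$ its rank correction may vanish, leaving an exact limit based on the reserve alone. We therefore recommend (7) in practice.

## 6 Conclusion

We have studied out-of-sample guarantees when the past policy learns from earlier outcomes. An odds bound around a fixed nominal model covers all such learning with no adjustment. Updating the model makes the weighted limit lose coverage at the sharp rate $n^{-3/4}$, which a small explicit correction repairs. When the propensities are recorded exactly, nominal coverage is attainable at every level without a first-order loss of accuracy.

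## References

- A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. *ICLR*, 2024.
- R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Ann. Statist.*, 2023.
- S. Ek, D. Zachariah, F. D. Johansson and P. Stoica. Off-policy evaluation with out-of-sample guarantees. *TMLR*, 2023. arXiv:2301.08649.
- C. Fannjiang, S. Bates, A. N. Angelopoulos, J. Listgarten and M. I. Jordan. Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*, 2022.
- V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.
- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
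- Y. Jin, Z. Ren and E. J. Candès. Sensitivity analysis of individual treatment effects: A robust conformal inference approach. *PNAS*, 2023. arXiv:2111.12161.
- M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.*, 1954.
- J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 1967.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
- L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
- Y. Nair and L. Janson. Randomization tests for adaptively collected data. arXiv:2301.05365, 2023.
- S. Park, E. Dobriban, I. Lee and O. Bastani. PAC prediction sets under covariate shift. *ICLR*, 2022.
- D. Prinster, S. Stanton, A. Liu and S. Saria. Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*, 2024.
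- X. Qiao, Y. Lin, K. Ji, X. Wang and T. Yao. Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811, 2026.
- F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 1956.
- Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.
- R. J. Tibshirani, R. F. Barber, E. J. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.*, 2024.
- M. Yin, C. Shi, Y. Wang and D. M. Blei. Conformal sensitivity analysis for individual treatment effects. *JASA*, 2024.

## A Appendix

Throughout, $c=1-\alpha$. Auxiliary randomness attached to round $i$ is included in $\mathcal H_i$.

### A.1 Proof of Theorem 4.1

For $z=(x,a,L)$ and $t\in\mathbb R$, define
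$$
\psi_t(z)=c\,\overline w(z)\mathbf 1(L\ge t)-\alpha\,\underline w(z)\mathbf 1(L<t).
$$
If $L_{n+1}>\widehat\ell_\alpha(\overline W_{n+1})$, then $\widehat F(\ell;\overline W_{n+1})\ge c$ for some $\ell<L_{n+1}$. Rearranging and using monotonicity gives
$$
\sum_{i=1}^n\psi_{L_{n+1}}(Z_i)+c\,\overline W_{n+1}\le0.\tag{11}
$$
We first replace the summands by independent ones. Their least favourable distribution depends on $t$, so we couple these distributions across $t$ before using symmetry.

**Reduction to independent summands.** Let $P_i$ be the distribution of $Z_i$ given $\mathcal H_{i-1}$ and $Z_{n+1}$. By (2), $\underline wP_i\le Q\le\overline wP_i$ as measures. Hence $P_i=P_0+R_i$, where $P_0=Q/\overline w$ is nonrandom and $R_i\ge0$ has nonrandom total mass $\rho$. On $\{\underline w>0\}$ we have $R_i\le(1/\underline w-1/\overline w)Q$. For $s\ge0$ and $t\le\infty$, it follows that
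$$
R_i\{\underline w>s,\,L<t\}\le\min\{\rho,H_t(s)\},\qquad H_t(s)=\int_{\underline w>s,\,L<t}\Big(\frac1{\underline w}-\frac1{\overline w}\Big)dQ.\tag{12}
$$
For $y\in(0,\rho)$, put $\gamma_t(y)=\inf\{s\ge0:H_t(s)\le y\}$. This is finite, since $H_t(s)\le1/s$, and it is nondecreasing in $t$. Since $H_t$ is right-continuous, $\gamma_t(y)>s$ holds exactly when $y<H_t(s)$.

Form the disjoint union of the sample space and $(0,\rho)$. Give it the probability measure $\nu$ that equals $P_0$ on the first part and Lebesgue measure on the second. Define
$$
(a_t,b_t)(\omega)=\begin{cases}\big(\overline w(z)\mathbf 1(L\ge t),\ \underline w(z)\mathbf 1(L<t)\big),&\omega=z,\\[2pt] \big(0,\ \gamma_t(y)\big),&\omega=y,\end{cases}
\qquad \phi_t=ca_t-\alpha b_t .
$$
Then $a_t$ is nonincreasing and $b_t$ is nondecreasing in $t$. Moreover,
$$
\int b_t\,d\nu\le\int_{L<t}\frac{\underline w}{\overline w}\,dQ+\int_0^\infty H_t(s)\,ds\le Q\{L<t\}.\tag{13}
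$$

For every real $v$, we have $P_i\{\psi_t<v\}\le\nu\{\phi_t<v\}$. Indeed, the contributions of $P_0$ agree. The interval contributes $\rho$ when $v>0$, and $\min\{\rho,H_t(-v/\alpha)\}$ when $v\le0$. By (12), this is at least the contribution of $R_i$.

Let $\omega_0,\dots,\omega_n$ be independent draws from $\nu$, and put $\Sigma_t=\sum_{i=1}^n\phi_t(\omega_i)$. Condition on $Z_{n+1}$, and replace the summands in (11) by $\phi_{L_{n+1}}(\omega_i)$ in the order $i=n,\dots,1$. By the conditional stochastic ordering just shown, no replacement decreases the probability of the event. The miscoverage is therefore at most
$$
\mu=\mathbb E[Q(M)],\qquad M=\{z:\Sigma_L+c\,\overline w(z)\le0\}.
$$

**Symmetry.** The set $I=\{t:\Sigma_t+\phi_t(\omega_0)\le0\}$ is closed upwards and is symmetric in $\omega_0,\dots,\omega_n$. Put
$$
\bar a_i=\sup_{t\in I}a_t(\omega_i),\qquad \bar b_i=\inf_{t\in I}b_t(\omega_i),
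$$
with both zero if $I$ is empty. Letting $t$ decrease through $I$ gives $c\sum_{i=0}^n\bar a_i\le\alpha\sum_{i=0}^n\bar b_i$. By exchangeability,
$$
c\,\mathbb E\bar a_0\le\alpha\,\mathbb E\bar b_0.\tag{14}
$$
When $\omega_0=z$, we have $L\in I$ exactly when $z\in M$, so $\bar a_0=\overline w(z)\mathbf 1(z\in M)$. Otherwise $\bar a_0=0$. Since $\overline wP_0=Q$, it follows that $\mathbb E\bar a_0=\mu$.

To bound $\mathbb E\bar b_0$, condition on $\omega_1,\dots,\omega_n$ and let $I'=\{t:\Sigma_t\le0\}$. Note that $M\subseteq\{L\in I'\}$. For $t\in I'$ there are three cases:

- If $a_t(\omega_0)=0$, then $t\in I$ and $\bar b_0\le b_t(\omega_0)$.
- If $\omega_0=z$ with $L\ge t$ and $z\in M$, then $L\in I$ and $\bar b_0\le b_L(z)=0$.
- If $\omega_0=z$ with $L\ge t$ and $z\notin M$, then $\bar b_0\le\overline w(z)$.

By (13), the conditional mean of $\bar b_0$ is thus at most
$$
Q\{L<t\}+Q\{L\ge t,\ z\notin M\}=1-Q(M\cap\{L\ge t\}).
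$$
Letting $t$ decrease through $I'$ gives the bound $1-Q(M)$. If $I'$ is empty, then so is $M$, and the same bound follows from $\bar b_0\le b_\infty(\omega_0)$ and (13).

Hence (14) gives $(1-\alpha)\mu\le\alpha(1-\mu)$, that is, $\mu\le\alpha$. This proves (4).

The claim for $B$ follows from monotonicity in $w$. For (5), the variables $\max_a\overline w(X_i,a)$, $i\le n+1$, are i.i.d. The last strictly exceeds all the others with probability at most $1/(n+1)$, and a union bound completes the proof. ∎

### A.2 Proof of Theorem 4.2

We use two classical facts about partial sums $D_0=0,D_1,D_2,\dots$

- If the first $K$ increments are exchangeable and integrable, then $\mathbb E\max_{0\le k\le K}D_k=\sum_{k=1}^K\mathbb E(D_k)_+/k$ (Kac, 1954; Spitzer, 1956).
- If the increments are i.i.d. with mean $-a<0$ and variance $v$, then $\mathbb E\sup_kD_k\le v/(2a)$ (Kingman, 1962).

Given $L_i$, draw $T_i$ uniformly from $[F(L_i-),F(L_i)]$. By (2),
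$$
\mathbb E[W_if(T_i)\mid\mathcal H_{i-1}]=\int_0^1f(t)\,dt.\tag{15}
$$
Put $S(t)=B^{-1}\sum_iW_i\mathbf 1(T_i\le t)$ and $\tau=F(\widehat\ell_\alpha(0))$. Replacing the weight bounds in (3) by the true weights can only increase $\widehat F$, and $L_i\le\ell$ implies $T_i\le F(\ell)$. Therefore
$$
S(\tau)\ge cS(1),\tag{16}
$$
which also holds when the limit is infinite.

The variable $Y=cS(1)-S(c)$ is a sum of martingale differences. By (15) and $W_i^2\le B_iW_i$, it satisfies $\mathbb EY=0$ and $\mathbb EY^2\le\sigma^2:=Nc(1-c)$.

For $\eta\in(0,1)$, define the nonnegative variables
$$
R_+=\sup_{c\le t\le1}\big[(1-\eta)\{S(t)-S(c)\}-N(t-c)\big],
$$
$$
R_-=\sup_{0\le t\le c}\big[N(c-t)-(1+\eta)\{S(c)-S(t)\}\big].
$$
By (16), $S(\tau)-S(c)\ge Y$. If $\tau\ge c$, this gives $N(\tau-c)\ge(1-\eta)Y-R_+$. If $\tau<c$, it gives $N(\tau-c)\ge(1+\eta)Y-R_-$. In both cases,
$$
N(\tau-c)\ge Y-\eta|Y|-R_+-R_-.\tag{17}
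$$

We now bound $\mathbb ER_\pm$. Draw $G_i\sim\mathrm{Bernoulli}(W_i/B_i)$, conditionally independently, and let $\widetilde S$ be $S$ with $B_iG_i$ in place of $W_i$. Averaging $\widetilde S$ over these draws returns $S$, and $R_\pm$ are convex in $S$. By Jensen's inequality, it suffices to bound their means for $\widetilde S$.

By (15), $\mathbb P\{G_i=1,T_i\in dt\mid\mathcal H_{i-1}\}=dt/B_i$. Thus the summands of $\widetilde S$ are independent, whatever the learning rule. Its increments over disjoint intervals of equal length are exchangeable.

Restrict $R_+$ to a regular grid of mesh $h$ and apply the first fact. The $k$th partial sum is an affine function of independent $\mathrm{Bernoulli}(kh/B_i)$ variables. A Bernoulli variable is smaller in convex order than a Poisson variable with the same mean, so replacing them by Poisson variables does not decrease any term of the formula.

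The new terms are those of a random walk whose steps have mean $-\eta Nh$ and variance $(1-\eta)^2Nh$. By the two facts, their sum is at most $(1-\eta)^2/(2\eta)$. Refining the grid dyadically gives
$$
\mathbb ER_+\le\frac{(1-\eta)^2}{2\eta},\qquad\text{and likewise}\qquad \mathbb ER_-\le\frac{(1+\eta)^2}{2\eta}.
$$
With $\eta=(1+\sigma)^{-1/2}$, we obtain
$$
\mathbb E[\eta|Y|+R_++R_-]\le\eta(1+\sigma)+\eta^{-1}=2\sqrt{1+\sigma}=N\Delta(\alpha).\tag{18}
$$
Taking expectations in (17) proves (6), and the validity of (7) follows.

Finally, let $\Gamma=1$ and let $F$ be continuous. Then $Y/N=\Psi_n$ almost surely, so (17) and (18) give $\mathbb E(\tau-c-\Psi_n)_-\le\Delta(\alpha)$. In this case we also have $S(\tau-)\le cS(1)$. This is (16) for the reflected quantities $1-T_i$, $1-\tau$ and $1-c$, for which $Y$ changes sign. The same argument bounds the positive part by $\Delta(\alpha)$, proving (8). ∎

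### A.3 Proof of Theorem 4.3

Take no covariates, binary actions, the target policy $A\equiv1$, and losses uniform on $(0,1)$. Let $n=2m$. The first $m$ rounds treat with probability $1/B$. The remaining rounds treat with probability $1/b$, where $b\in\{1,B\}$ is chosen after round $m$. Since coverage increases with $w$, we may assume $w=w_n\ge1$.

Let $h_b$ be the coverage conditional on $\mathcal H_m$ when $b$ is chosen. The learner chooses the value with the smaller $h_b$, so the coverage is
$$
\mathbb Eh_B-\mathbb E(h_B-h_1)_+ .\tag{19}
$$
If $b=B$ always, the number of treated units is $K\sim\mathrm{Binomial}(n,1/B)$. The limit is their order statistic of rank $\lceil c(K+w/B)\rceil$, or $\infty$ if that rank exceeds $K$. Hence
$$
\mathbb Eh_B\le c+(1+w/B)\,\mathbb E\frac1{K+1}\le c+\frac{B+w}n=c+o(n^{-3/4}).\tag{20}
$$

It remains to study $h_B-h_1$. Write $\approx$ for equality up to an error of order $o(n^{-3/4})$ in $L^1$. Define
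$$
S_1(t)=B\sum_{i\le m}A_i\{\mathbf 1(L_i\le t)-c\},\qquad S_2(t)=b\sum_{i>m}A_i\{\mathbf 1(L_i\le t)-c\}.
$$
The limit exceeds $t$ exactly when $S_1(t)+S_2(t)<cw$. Therefore
$$
h_b=\int_0^1\mathbb P\{S_1(t)+S_2(t)<cw\mid\mathcal H_m\}\,dt .
$$
Let $I=\{t:|t-c|\le n^{-1/2}\log n\}$. The sum $S_1(t)+S_2(t)$ has mean $n(t-c)$. By Hoeffding's inequality, outside $I$ the integrand differs from $\mathbf 1(t<c)$ by less than any power of $n$ in $L^1$.

For $t\in I$, $S_2(t)$ is a sum of $m$ bounded i.i.d. variables with mean $t-c$ and variance $bc(1-c)+O(|t-c|)$. Put
$$
s_b^2=\frac{bc(1-c)}2,\qquad \zeta=\frac{S_1(c)-cw}{\sqrt n},\qquad x(t)=\zeta+\sqrt n\,(t-c),
$$
$$
D(t)=S_1(t)-S_1(c)-m(t-c),\qquad g(x)=\Phi(-x/s_B)-\Phi(-x/s_1),
$$
where $\Phi$ is the standard normal cdf. By the Berry–Esseen theorem, the integrand is $\Phi(-\{x(t)+D(t)/\sqrt n\}/s_b)+O(n^{-1/2}\log n)$, uniformly on $I$. Hence
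$$
h_B-h_1\approx\int_Ig\Big(x(t)+\frac{D(t)}{\sqrt n}\Big)dt\approx\int_Ig(x(t))\,dt+\frac1{\sqrt n}\int_Ig'(x(t))D(t)\,dt .
$$
The Taylor remainder is $O(n^{-1}\log^2n)$ in $L^1$, because $g''$ is bounded and $\mathbb ED(t)^2\le Bm|t-c|$.

Both $g$ and $g'$ have Gaussian tails, and $|\zeta|\le\frac12\log n$ except with probability smaller than any power of $n$. We may therefore extend the integrals to $[0,1]$ and neglect boundary terms. Since $g$ is odd, $\int_0^1g(x(t))\,dt\approx0$. Integration by parts now gives
$$
h_B-h_1\approx-\frac1n\int_0^1g(x(t))\,dD(t)\approx-\frac Bn\,\Xi,\qquad\Xi=\sum_{i\le m}A_i\,g(x(L_i)).
$$

Condition on the numbers $K_-$ and $K_+$ of treated first-half losses below and above $c$. They determine $\zeta=O_P(1)$, and both $K_-/c$ and $K_+/(1-c)$ equal $m/B+O_P(\sqrt n)$. The losses in the two groups are conditionally independent and uniform on their respective intervals. Thus $\Xi$ is a sum of independent bounded terms, with conditional mean $O_P(1)$ and conditional variance
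$$
(1+o_P(1))\,\frac{\sqrt n}{2B}\int_{\mathbb R}g^2 .
$$
By Lindeberg's theorem, $n^{3/4}(h_B-h_1)$ converges in distribution to $\mathcal N(0,\frac B2\int g^2)$.

For independent $V,V'\sim\mathcal N(0,s_1^2)$ and $Y,Y'\sim\mathcal N(0,s_B^2)$,
$$
\int g^2=\mathbb E|V-Y|-\tfrac12\mathbb E|V-V'|-\tfrac12\mathbb E|Y-Y'|=\frac{s_B}{\sqrt\pi}\,\lambda_B,
$$
where $\lambda_B=\sqrt{2+2/B}-1-B^{-1/2}$ and $\pi$ here denotes the number. By Fatou's lemma,
$$
\liminf_n\,(n/B)^{3/4}\,\mathbb E(h_B-h_1)_+\ge(2\pi)^{-3/4}\sqrt{\lambda_B/2}\;\{c(1-c)\}^{1/4}.
$$
The factor $(2\pi)^{-3/4}\sqrt{\lambda_B/2}$ increases in $B>1$ and exceeds $0.028>1/36$ at $B=2$. Together with (19) and (20), this proves the theorem. ∎

### A.4 Proof of Theorem 4.4

**The curve is well defined and monotone.** The $l$th accepted round changes $C_k$ by at most $1/(r+2+l)$, and each round changes $M_k$ by at most $B/m$. Hence $|V_k|\le\delta$. It follows that $|s(x)|\le d/2$ and that $s$ is Lipschitz with constant $2(r+1)\delta/d\le1$. So $x-s(x)$ is nondecreasing. Also $s(x)=0$ unless $d+1<x<r+1-d$, which gives $0\le J\le r+1$.

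**Exact coverage.** By (2),
$$
\mathbb P\{G_i=1,\ L_i\le\ell\mid\mathcal H_{i-1}\}=F(\ell)/B.\tag{21}
$$
Thus the reserve, including its size, is independent of $\mathcal H_m$. Condition on $r$. The variables $T_k=F(Y_k)$ are then uniform order statistics, with $T_0=0$ and $T_{r+1}=1$. For $k\le r$, put $\mu_k=(1-T_k)/(r+1-k)$. We have
$$
\mathbb E[1-T_j\mid\mathcal H_m,Y_1,\dots,Y_k]=(r+1-j)\mu_k,\qquad k\le j\le r+1.\tag{22}
$$
In particular, $\mu_k$ is a martingale with mean $1/(r+1)$.

Let $k^*=\max\{0,\lfloor x-d\rfloor\}$. Then $J\ge k^*$, and $J$ is determined by $\mathcal H_m$, $\xi$ and $Y_1,\dots,Y_{k^*}$. Applying (22) and averaging over $\xi$ gives
$$
\mathbb E[1-T_J]=\mathbb E\big[\{r+1-x+s(x)\}\mu_{k^*}\big]=\alpha+\mathbb E[s(x)\mu_{k^*}].
$$
Now $s(x)$ is a nonrandom linear combination of the $V_k$ with $k\le k^*$, and $\mathbb E[V_k\mu_{k^*}]=\mathbb E[V_k\mu_k]$. It therefore suffices to prove
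$$
\mathbb E[V_k(1-T_k)]=0,\qquad 1\le k\le r-3d.\tag{23}
$$

Given the reserve, $M_k$ is a martingale starting at zero. By optional stopping, its stopped value contributes zero to (23).

For $C_k$, let $\widetilde{\mathbb P}$ be the probability measure with density proportional to $1-T_k$. Under it, $T_k\sim\mathrm{Beta}(k,r+2-k)$. By (21), given $T_k$, the pairs $(G_i,\,G_i\mathbf 1(L_i\le Y_k))$, $i\le m$, are i.i.d. Each round is accepted with probability $1/B$, and an accepted loss is at most $Y_k$ with probability $T_k$. Consequently,
$$
\frac k{r+2}+C_k(j)=\frac{k+\sum_{i\le j}G_i\mathbf 1(L_i\le Y_k)}{r+2+\sum_{i\le j}G_i}
$$
is the posterior mean of $T_k$ under $\widetilde{\mathbb P}$ given the first $j$ pairs. Hence $C_k$ is a $\widetilde{\mathbb P}$-martingale in the filtration of these pairs, and its stopped value has mean zero. This proves (23) and (9).

For general $F$, random tie-breaking amounts to running the algorithm on the randomized transforms of Appendix A.2. A loss above the limit has its transform above the transformed limit almost surely, so (1) holds.

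**Accuracy.** Constants below depend only on $\alpha$ and $B$. The variables in (10) are bounded, so we may assume that $n$ is large and neglect events whose probability is smaller than any power of $n$. In particular, we may condition on a value of $r$ with $(n-m)/(2B)\le r\le n-m$.

Write $\approx$ for equality up to $O(n^{-3/5}\log n)$ in $L^2$. We have $d/r=O(\epsilon)$. Every index $k$ entering $s(x)$ thus satisfies $k/r=c+O(\epsilon)$ and $1\le k\le r-3d$. The following estimates are uniform over these indices.

First, neither sequence is likely to reach $\epsilon$. The maximal Azuma–Hoeffding inequality gives
$$
\mathbb P\{\max_j|M_k(j)|\ge\epsilon\}\le2e^{-m\epsilon^2/(2B^2)},\qquad
\widetilde{\mathbb P}\{\max_j|C_k(j)|\ge\epsilon\}\le2e^{-r\epsilon^2/2}.
$$
For the second bound, index $C_k$ by the accepted rounds and use $\sum_l(r+2+l)^{-2}\le1/r$. By Cauchy–Schwarz, any event $E$ satisfies
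$$
\mathbb P(E)^2\le\widetilde{\mathbb P}(E)\,\mathbb E[(1-T_k)^{-1}]=\widetilde{\mathbb P}(E)\,\frac r{r-k}.
$$
Since $r\epsilon^2\ge\log^2n/(2B)$, both events are negligible.

Outside these events,
$$
V_k=\frac1m\sum_{i\le m}W_ie_{ik}+C_k(m)\Big\{1-\frac Bm\Big(r+2+\sum_{i\le m}G_i\Big)\Big\}.
$$
Here $|C_k(m)|\le\epsilon$ and the factor in braces is $O(n^{-1/5})$ in $L^2$. So the last term is $\approx0$.

Given the reserve, the variables
$$
W_i\{e_{ik}+\mathbf 1(L_i>q)-\alpha\}-\Big(T_k-\frac k{r+2}\Big),\qquad i\le m,
$$
are martingale differences by (2). Their variances are $O(|T_k-c|+\epsilon^2)$, and $\mathbb E|T_k-c|=O(\epsilon)$. Their average is therefore $O(\sqrt{\epsilon/m})$ in $L^2$, which gives
$$
V_k\approx T_k-\frac k{r+1}-\Psi_m.\tag{24}
$$

Next, $T_{k^*}-T_k$ has mean $(k^*-k)/(r+1)$ and, by the beta variance formula, variance $O(d/r^2)$. Given $\mathcal H_m$, $\xi$ and $Y_1,\dots,Y_{k^*}$, the difference $T_J-T_{k^*}$ likewise has mean $(J-k^*)\mu_{k^*}$ and variance $O(d/r^2)$. Moreover, $J-k^*=O(d)$ and $\|\mu_{k^*}-1/(r+1)\|_{L^2}=O(r^{-3/2})$. Since $\sqrt d/r=O(n^{-3/5}\sqrt{\log n})$, we conclude that
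$$
T_J-\frac J{r+1}\approx T_{k^*}-\frac{k^*}{r+1}\approx T_k-\frac k{r+1}.\tag{25}
$$

Finally, $J/(r+1)=c-s(x)/(r+1)+O(1/r)$, and $s(x)/(r+1)$ is a nonrandom convex combination of the $V_k$. By (24) and (25),
$$
\frac J{r+1}\approx c-\Big(T_J-\frac J{r+1}\Big)+\Psi_m,
$$
that is, $T_J\approx c+\Psi_m$. Removing the conditioning on $r$ and using $\|\Psi_m-\Psi_n\|_{L^2}=O(\sqrt{n-m}/n)=O(n^{-3/5})$ proves (10). ∎
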